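# Learning the User-Optimal Path from Pairwise Comparisons in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn which path a user prefers by showing pairs of paths and asking for the better one. Wilde, Kulić and Smith proved that such a process converges, and that counting the equivalence regions on which it operates is #P-hard. We study the complexity of the learning task itself. Our main result is a deterministic algorithm that finds the exact user-optimal path on any directed graph of size $n$ in time $n^{O(\log^2 n)}$. It shows only simple paths from start to goal, allows any number of real-valued weights, and needs no prior or margin. The key step is a bound on the number of partial paths that feedback cannot tell apart. Two hardness results complement the algorithm. Polynomial time is impossible under the Exponential Time Hypothesis, and the task is NP-hard for learners that show only paths that are optimal for some weights.

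## I. Introduction

In the framework of Wilde, Kulić and Smith [1], an operator marks constraints on a map, such as one-way roads and areas of avoidance. Each constraint has a hidden weight. The robot presents two paths at a time and uses the answers to find the path that best trades travel time against violations. Weight vectors with the same optimal path form an *equivalence region*, and the learner of [1] keeps a posterior over these regions. It converges in the limit, but there can be exponentially many regions. This leaves open whether exponential effort is inherent in the task.

With known weights, one keeps the best partial path to each vertex. A user, however, judges complete paths. To compare two partial paths we must append the same continuation to both, and there may be none. Consider the edges
$$s\to x,\quad s\to y,\quad x\leftrightarrow v,\quad y\leftrightarrow v,\quad x\to g,\quad y\to g .$$
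Both $sxv$ and $syv$ extend to simple paths to $g$, but every continuation of one runs through the other. Nesting this example gives exponentially many partial paths of which no two can be compared.

*Related work.* Cohen-Addad et al. [2] study combinatorial optimization from comparisons of feasible solutions. Building on [3], they show that $\tilde O(m^2)$ comparisons suffice for any family of subsets of $m$ elements, although the running time can be exponential. For shortest paths they obtain polynomial time if the user also compares *walks* [2, Thm. 1.9]. This removes the obstacle above by allowing loops. Fox and Woodruff [4] recently gave a polynomial-time algorithm for weighted minimum cut from comparisons. For simple paths in general directed graphs we know of no earlier subexponential algorithm in this model.

Our recursion halves the path length, as in Savitch's algorithm [5]. Our counting argument uses logarithmically many rounds of polynomial branching, as does Yannakakis's separation of cliques from stable sets [6]. The gadget in Appendix B is modelled on the switch of Fortune, Hopcroft and Wyllie [7].

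*Contributions.* We pair the beginning of a path with its end and call the pair a *frame*. We prove that only $n^{O(\log n)}$ frames can cross one another while resisting comparison (Section III-A). We then show how to turn any list of partial paths into such frames (Section III-B). This yields the main result, exact learning in time $n^{O(\log^2 n)}$, also with noisy feedback (Section III-C). The complementary hardness results are stated in Section IV and proved in the Appendix.

## II. Problem Formulation

### A. Preliminaries

Let $G=(V,E)$ be a directed multigraph with start $s$ and goal $g\ne s$, and let $n=|V|+|E|$. A *path* repeats no vertex and may consist of a single vertex. A *route* is a path from $s$ to $g$. We write $P[u,v]$ for the subpath of $P$ from $u$ to $v$, and $PQ$ for concatenation. Logarithms are to base 2.

### B. Problem statement

As in [1], each edge has a known time $t(e)$. There are $d$ known edge sets $E_i$, the constraints, with hidden weights $w_i^*$. The cost of a path is
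$$C(P)=\sum_{e\in P}\Big(t(e)+\sum_{i:\,e\in E_i}w_i^*\Big).$$
We assume only that no cycle has negative cost. A query is a pair of routes $(P,P')$, and the user reports whether $C(P)\le C(P')$.

**Problem 1.** Given the graph, the times, the constraints and access to the user, find a route of minimum cost.

Ties are harmless. Add $\varepsilon 2^{-j}$ to the cost of the $j$-th edge, for a sufficiently small $\varepsilon>0$. Strict preferences are unchanged, cycles have positive cost, and distinct paths with the same ends have distinct costs. We can answer a query for the new costs by asking in both orders and breaking a tie ourselves.

Let $P^*$ be the resulting unique optimum. Each subpath of $P^*$ is the cheapest path between its ends. Otherwise, substituting a cheaper one and deleting cycles would improve $P^*$. This gives the only property of the user that the algorithm needs.

> **(E)** If a route $Q$ arises from a different route $Q'$ by replacing one or two subpaths with the subpaths of $P^*$ that have the same ends, then the user prefers $Q$.

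## III. Learning with Frames

A *task* $(H,a,b)$ consists of an induced subgraph $H$ and distinct vertices $a,b$ of $H$. It comes with vertex-disjoint paths from $s$ to $a$ and from $b$ to $g$ that meet $H$ only in $a$ and $b$. By attaching these paths we can ask the user to compare any two $a$–$b$ paths of $H$. The initial task is $(G,s,g)$.

### A. Frames and bridges

**Definition 1 (Frame).** A *frame* in a task $(H,a,b)$ is a pair $F=(\pi,\tau)$ of vertex-disjoint paths in $H$, where the *prefix* $\pi$ starts at $a$ and the *suffix* $\tau$ ends at $b$. A *bridge* of $F$ is a path in $H$ from a vertex of $\pi$ to a vertex of $\tau$ that has no other vertex on $F$.

Every path that starts on $\pi$ and ends on $\tau$ contains a bridge of $F$. A frame also defines a new task, from the last vertex of $\pi$ to the first vertex of $\tau$, in which all other vertices of $F$ are deleted.

**Definition 2 (Crossing and settled families).** A family of frames is *crossing* if, for any two members, the suffix of one meets the prefix of the other. It is *settled* if any two members $(\pi,\tau)$ and $(\pi',\tau')$ with a common bridge from $u$ to $u'$ satisfy
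$$\pi[a,u]=\pi'[a,u]\quad\text{and}\quad\tau[u',b]=\tau'[u',b].\tag{1}$$

If (1) fails, the common bridge gives a query that eliminates one of the two frames. A settled family is what remains when no such query is left.

**Proposition 1 (Number of frames).** A crossing, settled family has at most $N=n^{10\lceil\log n\rceil}$ members.

*Proof.* Both properties pass to subfamilies. A *link* of a family is a subpath of some member's suffix that is a bridge of some member. A crossing family with at least two members has a link, because some suffix meets the prefix of another member and then continues to $b$.

Let $\Gamma$ be a crossing, settled family whose shortest link has $\lambda\ge1$ edges. We partition $\Gamma$ into at most $n^{10}$ classes so that every link of a class has at least $2\lambda$ edges. After $\lceil\log n\rceil$ rounds of such partitioning no class has a link. Each class then has one member, which proves the statement.

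Call a link of $\Gamma$ *short* if it has fewer than $2\lambda$ edges. Its *centre* is the vertex reached after $\lambda-1$ edges. Counting edges gives:

> $(\ast)$ A subpath with at least $\lambda$ edges of a short link contains the centre, and the centre is not its last vertex.

For each triple $(u,z,u')$, choose one short link with first vertex $u$, centre $z$ and last vertex $u'$, if one exists. Call the subpaths of the chosen links *marked*. Fewer than $n^5$ marked paths have an edge.

For $(\pi,\tau)\in\Gamma$, let $\hat\pi$ be the shortest initial segment of $\pi$ that contains the first vertices of all marked bridges of this frame. Let $\hat\tau$ be the shortest final segment of $\tau$ that contains their last vertices. By (1), $\hat\pi$ is either trivial or determined by a single marked path, and the same holds for $\hat\tau$. Grouping the frames by $(\hat\pi,\hat\tau)$ therefore gives at most $n^{10}$ classes.

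Suppose that a class has a short link $J$, with triple $(u,z,u')$. Then the class has members $F_1=(\pi_1,\tau_1)$ and $F_2=(\pi_2,\tau_2)$ such that $J$ is a subpath of $\tau_1$ and a bridge of $F_2$. In particular, $z\in\tau_1$.

The chosen link with the same triple runs from $u\in\pi_2$ to $u'\in\tau_2$, so it contains a bridge $J'$ of $F_2$. This bridge is a link of $\Gamma$ and thus has at least $\lambda$ edges. By $(\ast)$, it contains $z$ before its last vertex. As $J'$ is marked, it starts on $\hat\pi$, which is part of $\pi_1$.

Hence the portion of $J'$ up to $z$ runs from $\pi_1$ to $\tau_1$ and contains a bridge of $F_1$. That bridge is marked too, so it ends on $\hat\tau$, which is part of $\tau_2$. Thus $J'$ meets $\tau_2$ before its last vertex. This is impossible for a bridge of $F_2$. ∎

### B. Algorithm

Algorithm 1 looks for an optimal path with at most $2^k$ edges. It builds a list of candidates for the first half, one edge at a time, and prunes the list after each step. We write $\mathrm{Find}(F,k-1)$ for a call on the task defined by a frame $F$.

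> **Algorithm 1: $\mathrm{Find}((H,a,b),k)$**
>
> 1. If $k=0$, let the candidates be the edges from $a$ to $b$ and go to line 6.
> 2. Let $\mathcal P$ contain only the trivial path $a$. Repeat lines 3–4 exactly $2^{k-1}$ times.
> 3. Replace $\mathcal P$ by all paths in $H$ that avoid $b$ and extend a member of $\mathcal P$ by one edge.
> 4. For each vertex $v$, apply Rules 1–3 in order to the list $\mathcal P_v$ of members ending at $v$.
> 5. Let the candidates be the result of $\mathrm{Find}((H,a,b),k-1)$ and the paths $\pi M$, where $\pi\in\mathcal P$ and $M=\mathrm{Find}((\pi,b),k-1)$. Ignore calls that return nothing.
> 6. Compare the candidates in turn, always keeping the winner. Return the final winner, or nothing if there is no candidate.

**Rule 1 (Challenge prefixes).** Do the following for every ordered pair of distinct $\pi,\pi'\in\mathcal P_v$, and carry out the deletions at the end.

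Let $z$ be the vertex at which the two paths first take different edges. Let $x$ be the first vertex of $\pi$ after $z$ that lies on $\pi'$. Put $A=\pi[a,x]$ and $B=\pi'[a,x]$. These paths share only $x$ and their initial segment up to $z$.

An *exit* from a vertex $y\in B$ is a $y$–$b$ path in $H$ with no other vertex on $A\cup B$. If no vertex of $B$ has an exit, do nothing. Otherwise let $y$ be the last vertex of $B$ that has one, and let $X$ be an exit from $y$.

- If $y=x$, compare $AX$ with $BX$. Delete $\pi'$ if the former wins.
- If $y\neq x$, consider each vertex $y'$ of $B[a,y]$ after $z$. Call $\mathrm{Find}((A,\,B[y',y]X),k-1)$. If it returns a path $M$, compare $AM\,B[y',y]X$ with $B[a,y]X$. Delete $\pi'$ if the former wins.

**Rule 2 (Form frames).** Let $\mathcal S$ consist of the trivial path $b$ and the results of $\mathrm{Find}((\pi[a,q],b),k-1)$ for all $\pi\in\mathcal P_v$ and $q\in\pi$. Let $\Gamma$ consist of all frames $(\pi,\tau)\in\mathcal P_v\times\mathcal S$ in which $\tau$ meets every member of $\mathcal P_v$ other than $\pi$.

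**Rule 3 (Settle frames).** While two frames of $\Gamma$ have a common bridge $J$ from $u$ to $u'$ that violates (1), compare
$$\pi[a,u]\,J\,\tau[u',b]\quad\text{with}\quad\pi'[a,u]\,J\,\tau'[u',b]$$
and delete the frame of the loser. Finally, replace $\mathcal P_v$ by the set of prefixes of the remaining frames.

Exits and common bridges are found by graph search. Every comparison is between two simple $a$–$b$ paths of $H$, so the user sees only routes.

### C. Correctness and running time

Call a task $(H,a,b)$ *$k$-good* if $P^*$ visits $a$ before $b$, and $P=P^*[a,b]$ lies in $H$ and has at most $2^k$ edges.

**Proposition 2 (Correctness).** On a $k$-good task, $\mathrm{Find}((H,a,b),k)$ returns $P$.

*Proof.* By (E), $P$ wins line 6 whenever it is a candidate. We use induction on $k$. The case $k=0$ is immediate. If $k\ge1$ and $P$ has at most $h=2^{k-1}$ edges, the first call in line 5 returns it.

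Suppose that $P$ has more than $h$ edges. Call its first $h+1$ vertices *early* and its other vertices *late*. We show that if $\mathcal P_v$ contains an initial segment $\pi^*$ of $P$ before line 4, then it still does afterwards. The first $h$ edges of $P$ then survive to line 5, where a $(k-1)$-good call completes them to $P$.

*Rule 1 keeps $\pi^*$.* Let $\pi'=\pi^*$. In each comparison, the second path arises from the first by substituting $P[a,x]$ or $P[a,y']$ for its initial segment. The two paths are distinct, so the second wins by (E).

*Rule 1 deletes every $\pi'\ne\pi^*$ that has no late vertex.* Consider the pair $(\pi^*,\pi')$, so that $A=P[a,x]$. Let $y_0$ be the last vertex of $P$ that lies on $B$. It is early, and it is $x$ or comes after $x$ on $P$. Thus $P[y_0,b]$ is an exit, so $y$ exists and $y_0\in B[a,y]$. If $y=x$, then $AX$ wins by (E).

Otherwise $y_0\ne x$. Let $y'$ be the first vertex of $P$ after $x$ that lies on $B[a,y]$. It comes no later than $y_0$ on $P$, so $P[x,y']$ has at most $h$ edges. Also $y'\notin A$, so $y'$ comes after $z$ on $B$. The interior of $P[x,y']$ avoids $A$ and $B[a,y]$.

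It also avoids $X$. Suppose that an interior vertex $c$ lies on $X$. Then $c\ne y$, so $c\notin A\cup B$. Let $y''$ be the last vertex of $P[x,c]$ on $B$. By the choice of $y'$, it comes after $y$ on $B$. But the walk $P[y'',c]\,X[c,b]$ contains an exit from $y''$, contradicting the choice of $y$.

The call made for $y'$ is therefore $(k-1)$-good and returns $M=P[x,y']$. Then $AM=P[a,y']$, the first path wins by (E), and $\pi'$ is deleted.

*Rule 2 creates a frame that is part of $P$.* Every remaining $\pi'\ne\pi^*$ has a late vertex. Let $q$ be the first one along $\pi'$. The path $P[q,b]$ consists of late vertices, so it meets $\pi'[a,q]$ only in $q$. It has at most $h$ edges, and by induction it belongs to $\mathcal S$.

Let $\tau^*$ be the longest of these final segments of $P$, or the trivial path $b$ if there are none. It meets every remaining $\pi'\neq\pi^*$. It avoids $\pi^*$, whose vertices are early. Hence $(\pi^*,\tau^*)\in\Gamma$.

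*Rule 3 keeps this frame.* Its prefix and suffix are subpaths of $P^*$, so it wins each of its comparisons by (E). ∎

**Theorem 1 (Main result).** Problem 1 is solved exactly by a deterministic algorithm in time $n^{O(\log^2 n)}$, on every directed multigraph and for all weights without negative cycles.

*Proof.* The task $(G,s,g)$ is $\lceil\log n\rceil$-good, so Algorithm 1 returns $P^*$.

Consider any call, good or not. After Rule 3, choose one remaining frame for each remaining prefix. These frames are settled by Rule 3 and crossing by Rule 2. Proposition 1 gives $|\mathcal P_v|\le N$. Hence $|\mathcal P|\le nN$ after line 4, and $|\mathcal P|\le n^2N$ after line 3.

The sets $\mathcal S$ and $\Gamma$ thus have size $N^{O(1)}$, and a call performs $N^{O(1)}$ steps and recursive calls. The recursion has depth $\lceil\log n\rceil$, so the total time is $N^{O(\log n)}=n^{O(\log^2 n)}$. ∎

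**Corollary 1 (Noisy users).** Suppose that each answer is independently correct with probability at least $1/2+\gamma$, for a known $\gamma>0$. Then an optimal route can be found with probability at least $1-\delta$ in time $n^{O(\log^2 n)}\gamma^{-2}\log(2/\delta)$.

*Proof.* Repeat each query $O(\gamma^{-2}(\log^3 n+\log(1/\delta)))$ times and take the majority. Apply Hoeffding's inequality and a union bound over the queries of the noiseless run. ∎

## IV. Discussion

*User models.* Algorithm 1 never estimates the weights and does not read the times or the constraints. It works for every user who satisfies (E). Answers not covered by (E) can be arbitrary, and need not even be transitive.

*Choice of queries.* Call a route *supported* if it is optimal for some nonnegative weight vector. The learner of [1] represents each equivalence region by its optimal route, so it shows only supported routes. Algorithm 1 also shows others, and this freedom is essential.

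**Proposition 3.** Unless P = NP, no deterministic polynomial-time learner that shows only supported routes solves Problem 1. This holds even on acyclic graphs with weights in $\{0,2\}$.

*Running time.* The Exponential Time Hypothesis (ETH) [8] rules out algorithms for 3-SAT on $K$ variables with running time $2^{o(K)}$. It implies that the bound in Theorem 1 cannot be made polynomial.

**Proposition 4.** Under ETH, no deterministic learner solves Problem 1 in time $n^{o(\log n)}$, even with nonnegative weights.

The proofs extend to randomized learners under the randomized versions of the two assumptions.

## V. Conclusions and Future Work

Although counting equivalence regions is #P-hard, the user-optimal path can be learned exactly in quasi-polynomial time. Under ETH, a superpolynomial running time is necessary.

Two questions remain open. First, the exponent lies between $\Omega(\log n)$ and $O(\log^2 n)$. A polynomial bound in Proposition 1 would close this gap. Second, Algorithm 1 may ask quasi-polynomially many questions, so it is not yet a practical interface. We do not know whether its running time can be combined with the polynomial query bound of [2].

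## Appendix

### A. Hardness with supported routes

*Proof of Proposition 3.* Given a 3-CNF formula, form $q$ groups of *options*. Each variable $z$ has the options $(z,0)$ and $(z,1)$. Each clause $D$ has an option $(D,\alpha)$ for every assignment $\alpha$ of its variables that satisfies it. Every option is a constraint.

Join $s$ to $g$ by a chain of $q$ bundles of parallel edges, one bundle per group and one edge per option. Each such edge has time 1 and belongs to the constraints of all *other* options in its group. A chain route thus picks one option per group and costs $q$ plus the total weight of the unpicked options.

For each clause $D$, variable $z$ of $D$ and $p\in\{0,1\}$, add a direct edge from $s$ to $g$. It has time $q-1$ and belongs to the constraints in
$$\{(z,1-p)\}\cup\{(D,\alpha):\alpha(z)=p\}.$$
A supported chain route picks an option in each of these sets, since otherwise a direct edge is cheaper for all nonnegative weights. Its choices are therefore consistent and give a satisfying assignment.

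Run the learner up to its time bound, report all direct edges as tied, and stop when it shows or returns a chain route. Suppose that $\sigma$ satisfies the formula. Give weight 2 to the options that agree with $\sigma$ and weight 0 to the rest. Every direct edge then costs $q+1$ and the optimum costs $q$. Our answers are correct for this user, so the learner must produce a supported chain route. ∎

### B. A superpolynomial lower bound

*Locks.* A *lock* with $r$ units has a *side* $s_k\in\{0,1\}$ for each unit $k$. For each *mode* $p\in\{0,1\}$, with $\bar p=1-p$, it has a forward track
$$f_k\to x^k_p\to y^k_p\to[u_k]\to f_{k+1}\qquad(k=1,\dots,r)$$
and a backward track
$$c_{r+1}\to y^r_{\bar p}\to c_r,\qquad c_k\to[v_k]\to x^k_{\bar p}\to y^{k-1}_{\bar p}\to c_{k-1}\qquad(k=r,\dots,1).$$
Bracketed vertices lie on the track only if $p=s_k$, and $y^0_{\bar p}$ is omitted. The lock also has the edges $u_k\to v_k$, called *channels*. Channel $k$ is *open in mode $p$* if $p\ne s_k$. All other edges of the graph may enter the lock only at $f_1$, $c_{r+1}$ or a $u_k$, and leave it only at $c_0$, $f_{r+1}$ or a $v_k$.

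**Lemma 1.** Every path from $f_1$ to $c_0$ has one of two forms, for some mode $p$.

- A *shortcut* follows the forward track, takes one edge $f_k\to x^k_{\bar p}$, $y^k_p\to c_k$ or $u_k\to v_k$, and then follows the backward track.
- A *traversal* begins with the whole forward track and ends with the whole backward track. In between, it meets the lock only by passing through open channels.

*Proof.* Define $p$ by the last edge $x^1_{\bar p}\to c_0$. Suppose that the path is not a shortcut. Assume inductively that it begins with the forward track up to $f_k$ and ends with the backward track from $x^k_{\bar p}$.

After $f_k$ it visits $x^k_p$. It then visits $y^k_p$, because the other out-neighbour of $x^k_p$ already has a predecessor. The predecessor of $x^k_{\bar p}$ is not $f_k$, so it is $c_k$ if $s_k\ne p$ and $v_k$ if $s_k=p$. In either case, a step from $y^k_p$ to $c_k$ would complete a shortcut. So would a step from $u_k$ to $v_k$ when $s_k=p$.

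Hence the path follows the forward track to $f_{k+1}$ and the backward track from $c_k$. The predecessor of $c_k$ must be $y^k_{\bar p}$. The predecessor of that vertex must be $x^{k+1}_{\bar p}$, or $c_{r+1}$ if $k=r$. This completes the induction. The only lock vertices left are the ends of open channels, and they can be used only together. ∎

For a bit $\sigma$, define the *$\sigma$-weights* of a lock as follows.

| Edge | Weight |
|---|---|
| $x^1_\sigma\to c_0$ | $1$ |
| $f_k\to x^k_{\bar\sigma}$ | $4^{k-1}$ |
| $y^k_\sigma\to c_k$ | $2\cdot4^{k-1}$ |
| $u_k\to v_k$, if $s_k=\sigma$ | $2\cdot4^{k-1}$ |
| all others | $0$ |

The tracks and open channels of mode $\sigma$ have weight zero. A shortcut at unit $k$ weighs $4^{k-1}$ if it is of the first kind and $2\cdot4^{k-1}$ otherwise. In mode $\sigma$ this is immediate, and in mode $\bar\sigma$ it follows from $1+3\sum_{j<k}4^{j-1}=4^{k-1}$. Thus *shortcut weights are positive and independent of $\sigma$*.

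*The graph.* Take a 3-CNF formula with variables $1,\dots,K$ and distinct clauses, and let $\beta=\lceil\sqrt K\rceil$. We build a tree whose nodes $\nu$ have a depth $i\le K$ and a set $M(\nu)\subseteq\{1,\dots,i-1\}$. The root has depth 1 and the empty set. A node of depth $i<K$ has one child with the set $M(\nu)\cup\{i\}$ if this set has fewer than $2\beta$ elements. Otherwise it has two children, which receive the two halves of this set. Branchings are at least $\beta$ levels apart, so there are at most $2^\beta$ leaves.

Create a lock $L(\nu,\alpha)$ for each node $\nu$ and each $\alpha\in\{0,1\}^{M(\nu)}$. An assignment used as an index is always restricted to the relevant set.

Let $\nu_1,\dots,\nu_i=\nu$ be the nodes from the root to $\nu$. A *sweep* of $\nu$ has a new channel $(j,\alpha,p)$ in $L(\nu_j,\alpha)$, open in mode $p$, for all $j\le i$, $\alpha$ and $p$. It starts at a *hub* vertex, which has edges to both channels with $j=1$. For $j<i$, channel $(j,\alpha,p)$ has edges to both channels of the sweep in $L(\nu_{j+1},(\alpha,p))$. Here $(\alpha,p)$ assigns $p$ to variable $j$.

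Each node $\nu$ has a sequence of hubs, connected as follows.

1. The vertices $f_{r+1}$ of its locks lead to its first hub.
2. If $\nu$ is not a leaf, it has one hub and one sweep for each child $\mu$. Channel $(i,\alpha,p)$ leads to $f_1$ of $L(\mu,(\alpha,p))$. The vertices $c_0$ of the locks of $\mu$ lead to the next hub.
3. If $\nu$ is a leaf, it has one hub for each clause, with one sweep per literal. This sweep omits the channels that give the literal's variable the falsifying value. Its last channels lead to the next hub.
4. A final hub starts a sweep whose channel $(i,\alpha,p)$ leads to $c_{r+1}$ of $L(\nu,\alpha)$.

The start and goal are $f_1$ and $c_0$ of the root lock. The graph has size $n=2^{O(\sqrt K)}$.

**Lemma 2.** Every route has the following recursive form, starting at the root. At a node $\nu$ whose ancestors were traversed in modes $\rho$, it takes a shortcut in $L(\nu,\rho)$ or traverses that lock in some mode $p$. In the latter case it visits the hubs of $\nu$ in order, follows one sweep from each through the channels selected by $\rho'=(\rho,p)$, and treats each child in the same way.

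*Proof.* Use induction from the root and apply Lemma 1. Suppose that $\nu$, of depth $i$, is traversed. By Lemma 1 for $\nu$ and its ancestors, the route must follow the first $i$ layers of any sweep it enters through the selected channels. It remains to show that after entering $L(\mu,\rho')$, for a child $\mu$, the route continues through $c_0$ of that lock to the next hub.

Let $W$ consist of the hubs of $\mu$ and its descendants, their locks whose indices agree with $\rho'$, and the selected channels in the first $i$ layers of their sweeps. Edges out of these channels and locks preserve agreement with $\rho'$. Hence the only usable edge leaving $W$ starts at $c_0$ of $L(\mu,\rho')$. The route must leave $W$ to reach the backward track of $L(\nu,\rho)$. ∎

Call a route *plain* if it traverses no leaf lock. By Lemma 2, any other route reveals a satisfying assignment.

*Proof of Proposition 4.* Give each edge time 1 and its own constraint. Number the locks $1,2,\dots$ in order of nondecreasing depth, and put $\Lambda=4^{n+1}$. For a satisfying assignment $\sigma$, give lock number $\ell$, of depth $i$, its $\sigma_i$-weights multiplied by $\Lambda^\ell$. All remaining weights are zero. In base $\Lambda$, the digits of a route's cost are its time and its unscaled weights in the locks.

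The route that traverses every node in the modes $\sigma$ costs less than $n$. Every plain route contains a shortcut and costs at least $\Lambda$. So the optimum is not plain.

Define the *proxy cost* of a route by counting only its time and its shortcuts. It does not depend on $\sigma$. We claim that it orders plain routes exactly as the true cost does.

Let $P,P'$ be plain, and let $L$ be a lock of a node $\nu$ such that their proxy digits agree at all higher-numbered locks. Then they take shortcuts in the same locks below $\nu$. By induction from the leaves up to $\nu$, they also traverse the same locks in the same modes. Indeed, neither traverses a leaf. Any other node is traversed exactly when its children are visited, and the indices of the children's locks determine its index and mode.

If both routes traverse $L$, they therefore use the same tracks and channels of $L$, and their true digits at $L$ agree. If neither does, their true digits at $L$ equal their proxy digits. Reading the digits from the top proves the claim.

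Now run the learner up to its time bound, answer by proxy cost, and stop when it shows or returns a route that is not plain. If the formula is satisfiable, these answers are correct for the user above, so we obtain a satisfying assignment. A running time of $n^{o(\log n)}$ would thus solve 3-SAT in time $2^{o(K)}$. ∎

## References

[1] N. Wilde, D. Kulić and S. L. Smith, "Bayesian active learning for collaborative task specification using equivalence regions," *IEEE Robotics and Automation Letters*, 2019. arXiv:1901.09470.

[2] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider and D. P. Woodruff, "Combinatorial optimization using comparison oracles," *STOC*, 2026. arXiv:2511.15142.

[3] D. M. Kane, S. Lovett, S. Moran and J. Zhang, "Active classification with comparison queries," *FOCS*, 2017.

[4] J. Fox and D. P. Woodruff, "Symmetric submodular minimization from comparisons," arXiv:2610.10518, 2026.

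[5] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *Journal of Computer and System Sciences*, vol. 4, 1970.

[6] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences*, vol. 43, 1991.

[7] S. Fortune, J. Hopcroft and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoretical Computer Science*, vol. 10, 1980.

[8] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *Journal of Computer and System Sciences*, vol. 62, 2001.
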